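# Limits of Label Aggregation for Outer Bounds on the Marginal Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that outer bounds on the marginal polytope obtained by aggregating labels can be as loose as local consistency. Sontag and Jaakkola split the $k$ labels of each variable into two classes and lift inequalities from the cut polytope. We allow $q$ classes, use all partitions at once, impose the exact marginal polytope of the resulting projection graph, and add the semidefinite constraint. Fix any graph on $n$ vertices and let $k\to\infty$ with $q=o(k/\log^{3n}k)$. We prove that the worst-case integrality gap over nonnegative potentials tends to the fractional arboricity of the graph, as it does for local consistency alone. Since $q=k$ is exact, this range of $q$ is optimal up to a polylogarithmic factor. We also give models on a triangle where these constraints, with any bounded entropy approximation, yield single node marginals with error arbitrarily close to one.

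## 1 Introduction

Inference in a discrete *Markov Random Field* (MRF) can be posed as optimization over the *marginal polytope*. Practical methods replace this polytope by an outer bound, usually the *local consistency polytope*, and then add constraints to tighten it.

For variables with many labels, a natural source of constraints is *aggregation*: merge the labels into a few classes and require the smaller model to be consistent. Sontag and Jaakkola [16] used this idea to turn every valid inequality for the cut polytope into valid inequalities for non-binary MRFs. They proved that the resulting bound is strictly tighter than local consistency, and noted that their theorem does not measure the gain.

Their method could be strengthened by using more partitions, stronger inequalities, or more than two classes. We give an example that defeats all three changes together. It is a vector of pseudomarginals in which every edge is satisfied with probability close to one, although no assignment satisfies all the edges of any cycle. Nevertheless, all of its projections onto $k/\mathrm{polylog}(k)$ classes are exactly the marginals of a single joint distribution. The graph is fixed throughout, and the number of labels $k$ is large relative to its size.

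Thus the worst-case gap tends to $n/2$ on the complete graph $K_n$. On a triangle it tends to $3/2$, although one unaggregated triplet constraint would be exact.

## 2 Background

**Marginal polytope.** Let $G=(V,E)$ with $V=\{1,\dots,n\}$ and $n\ge3$. Each variable takes values in a set $\chi$ of $k$ labels. A vector $\mu\in\mathrm{LOCAL}(G)$ consists of distributions $\mu_i$ on $\chi$ and $\mu_{ij}$ on $\chi^2$, for $ij\in E$, such that $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. It lies in the marginal polytope $\mathcal M(G)$ if one distribution on $\chi^n$ has all these marginals. The two polytopes agree on forests.

The moment matrix of the label indicators satisfies $M_1(\mu)\succeq0$ for $\mu\in\mathcal M(K_n)$. On $\mathrm{LOCAL}(K_n)$ this constraint reads

$$\sum_i E_{\mu_i}[f_i^2]+\sum_{i\ne j}E_{\mu_{ij}}[f_if_j]\ge0\qquad\text{for all }f_1,\dots,f_n:\chi\to\mathbb R.\tag{1}$$

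**Projections.** The *full $q$-ary projection graph* $G_q$ has a $q$-valued node $u=(i,\pi)$ for every variable $i$ and every map $\pi:\chi\to[q]$. Nodes $(i,\pi)$ and $(j,\pi')$ are adjacent when $ij\in E$. The linear map $\Psi_q$ pushes $\mu_i$ forward by $\pi$, and $\mu_{ij}$ by $(\pi,\pi')$. Define

$$\mathrm{OUTER}_q(K_n)=\{\mu\in\mathrm{LOCAL}(K_n):\ \Psi_q(\mu)\in\mathcal M((K_n)_q),\ M_1(\mu)\succeq0\}.$$

Let $\mathrm{OUTER}_q(G)$ consist of the restrictions of these vectors to $G$. The relaxation therefore benefits even from the edges that $G$ lacks. We have $\mathcal M\subseteq\mathrm{OUTER}_q\subseteq\mathrm{LOCAL}$, and $\mathrm{OUTER}_2$ already satisfies every inequality obtainable from Theorem 1 of [16].

**Ramanujan graphs.** For distinct primes $p,p'\equiv1\pmod 4$ with $p'>2\sqrt p$, there is a connected $(p+1)$-regular graph with at most $p'^3$ vertices and girth at least $2\log_pp'$, whose eigenvalues other than $\pm(p+1)$ have modulus at most $2\sqrt p$ [8]. Choose $p^n<p'=O(p^n)$, and pass to the bipartite double cover if the graph is not bipartite. This gives a $(p+1)$-regular bipartite graph $\Gamma$ of girth greater than $2n$, with $K=O(p^{3n})$ vertices on each side. By the expander mixing lemma, sets $Y,S$ on opposite sides span

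$$e(Y,S)\le(p+1)|Y||S|/K+2\sqrt{p|Y||S|}\tag{2}$$

edges.

**Grothendieck's inequality.** The real Grothendieck constant is less than 2 [6]. Consequently, for finite families $\xi_a,\zeta_b$ in a Euclidean unit ball, there are random signs $s_a,s'_b$ with

$$\langle\xi_a,\zeta_b\rangle=2E[s_as'_b].\tag{3}$$

Multiplying all signs by one independent fair sign makes their means zero.

Constants in $O(\cdot)$ depend only on $n$.

## 3 Lower bound

**Theorem 1.** *For every $n\ge3$ there is a constant $c_n$ with the following property. Let $q\ge2$, $0<\varepsilon<1$ and*

$$k\ge c_n\,q\,(\log q)^{3n}\,\varepsilon^{-(36n+12)}.$$

*Then there are relations $C_{ij}\subseteq\chi^2$, one for each edge of $K_n$, and a vector $\mu\in\mathrm{OUTER}_q(K_n)$ such that*

*(a) for every $\mathbf x\in\chi^n$, the edges with $(x_i,x_j)\in C_{ij}$ form a forest;*

*(b) $\mu_{ij}(C_{ij})\ge1-\varepsilon$ for every edge.*

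The proof occupies Sections 4 and 5. The next statement shows that the dependence on $q$ is nearly optimal, and that a polynomial dependence on $1/\varepsilon$ is unavoidable.

**Proposition 1.** *If (a) and (b) hold for some $\mu\in\mathrm{OUTER}_q(K_n)$, with $q\ge2$ and $\varepsilon<1/3$, then $k>q$ and $k\ge1/(3\varepsilon)$.*

*Proof.* If $q\ge k$, injective maps $\pi$ show that $\mu\in\mathcal M$. On a triangle, (a) and (b) then give $3(1-\varepsilon)\le2$, a contradiction.

For the second bound, take a label $s$ with $\mu_1(s)\ge1/k$, and put $Y_j=\{y:(s,y)\in C_{1j}\}$ for $j=2,3$. By (a), $Y_2\times Y_3$ is disjoint from $C_{23}$. The indicators of $\{s\}$, $Y_2$ and $Y_3$ have a joint distribution, so

$$1/k\le\mu_{12}(\{s\}\times Y_2^c)+\mu_{13}(\{s\}\times Y_3^c)+\mu_{23}(Y_2\times Y_3)\le3\varepsilon.\qquad\square$$

**Related work.** Aggregated triangle and cycle inequalities go back to Althaus et al. [1] and Koster et al. [5]. Sontag [13] compares projected cycle inequalities with the stronger requirement that each cycle be realizable. Later uses of aggregation include the coarse clusters of Sontag, Globerson and Jaakkola [15] and the binary planar subproblems of Yarkony et al. [18]. Our vector satisfies both kinds of constraint, for clusters of any size with at most $q$ classes per variable. Lev-Ran et al. [7] recently showed that singleton arc consistency finds a tightening whenever the binary partition search of [14] does. Both of those methods go on to add unaggregated clusters, to which Theorem 1 does not apply.

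In the study of Bell inequalities, aggregation corresponds to lifting outcomes [12]. Tavakoli et al. [17] compute, in small examples, how much is lost by binarizing outcomes. That aggregation loses something is therefore known. To our knowledge, it was not known that it can lose everything in the worst case on a fixed graph, even for $q=2$.

Our construction borrows from Fox and Zhao [4], who blow up a graph using one coordinate per triangle. They obtain triangle-free graphs with no approximate homomorphism to a small triangle-free graph. We need an exact realization, simultaneously for all maps, with nearly as many classes as labels. Our realization lets nodes abstain, an idea taken from local models for inefficient detectors [9, 11].

## 4 Construction

A label will be a point of $\Gamma$ together with one symbol for each of several lines through that point. The relations are contradictory along each line. However, a partition with $q$ classes can reveal the symbols on only a few lines.

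Let $\Sigma=\mathbb F_2^{\binom n2}$, with standard basis $g_{ij}=g_{ji}$ indexed by the edges of $K_n$, and let $t=|\Sigma|$. Let $T$ be an integer that is sufficiently large in terms of $n$, and put

$$\delta=T^{-3},\qquad\beta=\delta^2/(8n),\qquad m=\lceil4t^2q/\beta^2\rceil.$$

Choose a prime $p\equiv1\pmod4$ with $p=O(\delta^{-4}\log q)$, large enough that $D=\lfloor(p+1)/n\rfloor$ exceeds $2t^3\beta^{-2}\ln q$. Then $p+1\le2nD$ and $D\ge32n/\delta^2$.

**Symbols.** Let $Z=[m]\times\Sigma$. A map $\varphi:Z\to\Sigma$ is *balanced* if every value has $m$ preimages. For $\pi:Z\to[q]$ and uniform $z\in Z$, set

$$d(\pi,\varphi)=1-\sum_{a\in[q]}\min_{\sigma\in\Sigma}\Pr[\pi(z)=a\mid\varphi(z)=\sigma].$$

This is the mass left after removing the part common to all the conditional laws, as in Doeblin's decomposition.

**Lemma 1.** *There are balanced maps $\varphi_1,\dots,\varphi_D$ such that $\frac1D\sum_rd(\pi,\varphi_r)\le\beta$ for every $\pi:Z\to[q]$.*

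*Proof.* Take $\varphi_r(y,\sigma)=\sigma+c_r(y)$, with the $c_r(y)\in\Sigma$ independent and uniform. Fix $\pi$ and write $P(a)=\Pr[\pi(z)=a]$.

The conditional probability of $a$ given $\varphi_r=\sigma$ is the average of the $m$ independent indicators $\mathbf 1[\pi(y,\sigma+c_r(y))=a]$. It has mean $P(a)$ and variance at most $P(a)/m$. The quantity $d(\pi,\varphi_r)$ is at most the sum, over $a$ and $\sigma$, of its absolute deviations from $P(a)$. Hence

$$E\,d(\pi,\varphi_r)\le t\sum_a\sqrt{P(a)/m}\le t\sqrt{q/m}\le\beta/2.$$

Changing one $c_r(y)$ moves mass at most $1/m$ in each of $t$ conditional laws. It therefore changes $\frac1D\sum_rd(\pi,\varphi_r)$ by at most $t/(mD)$. By the bounded differences inequality [10], this average exceeds $\beta$ with probability at most $\exp(-\beta^2mD/(2t^2))<q^{-tm}$. There are only $q^{tm}$ maps $\pi$. $\square$

**Points and lines.** Call the two sides of $\Gamma$ *points* and *lines*, and call its edges *incidences*. Decompose $\Gamma$ into perfect matchings, and use them to form edge-disjoint $D$-regular spanning subgraphs $\Gamma_1,\dots,\Gamma_n$. Write $\ell_i$ for the set of $D$ points joined to the line $\ell$ in $\Gamma_i$. For $i\neq j$ the sets $\ell_i,\ell_j$ are disjoint. As $\Gamma$ has no 4-cycle, a pair $(v,v')$ lies in $\ell_i\times\ell_j$ for at most one $\ell$.

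For each $i$ and each point $v$, number the incidences of $\Gamma_i$ at $v$ from 1 to $D$. Let $\varphi_{v\ell}$ be the map of Lemma 1 carrying the number of $(v,\ell)$.

The labels are the pairs $(v,z)$, where $v$ is a point and $z\in Z$. Their number is

$$Ktm=O\big(q(\log q)^{3n}\,T^{36n+12}\big).\tag{4}$$

The relation $C_{ij}$ contains $((v,z),(v',z'))$ when some line $\ell$ satisfies

$$v\in\ell_i,\qquad v'\in\ell_j,\qquad\varphi_{v\ell}(z)+\varphi_{v'\ell}(z')=g_{ij}.\tag{5}$$

**Lemma 2.** *These relations satisfy Theorem 1(a).*

*Proof.* Suppose labels $(v_h,z_h)$ satisfy all edges of a cycle $i_1,\dots,i_s$, and let $\ell^h$ be the line for the edge $i_hi_{h+1}$. The closed walk $v_1,\ell^1,\dots,v_s,\ell^s,v_1$ is shorter than the girth. It therefore lies in a tree and uses each incidence an even number of times.

Its only steps in $\Gamma_{i_h}$ are $(v_h,\ell^{h-1})$ and $(v_h,\ell^h)$, so all the lines coincide. Summing (5) around the cycle now shows that a nonempty sum of distinct basis vectors is zero, which is impossible. $\square$

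**Lemma 3.** *Let $S$ be a set of at most $\delta K/(8n)$ lines. The incidences of $\Gamma$ on these lines can be partitioned into sets $\Lambda$ and $H$ so that each point is in at most $\delta D$ incidences of $\Lambda$, and each line is in at most $\delta D$ incidences of $H$.*

*Proof.* We have $(p+1)|S|/K\le\delta D/4$ and $\sqrt p\le\delta D/4$. By (2), any set $Y$ of points and any $S'\subseteq S$ span at most $(\delta D/2)(|Y|+|S'|)$ incidences. Every nonempty subgraph of this kind thus has a vertex of degree at most $\delta D$. Delete such vertices one at a time. Put the remaining incidences of a deleted point in $\Lambda$, and those of a deleted line in $H$. $\square$

**Pseudomarginals.** The *standard draw* for the edge $ij$ picks a uniform line $\ell$. It then picks $v\in\ell_i$, $v'\in\ell_j$ and $\sigma\in\Sigma$ independently and uniformly, and sets $\sigma'=\sigma+g_{ij}$. We define three vectors.

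- $\nu_{ij}$ is the law of $((v,z),(v',z'))$, with $z$ and $z'$ drawn independently and uniformly from $\varphi_{v\ell}^{-1}(\sigma)$ and $\varphi_{v'\ell}^{-1}(\sigma')$.
- $\kappa_{ij}$ is defined in the same way, but with $z,z'$ independent and uniform in $Z$.
- $\iota_{ij}$ is uniform on $\chi^2$.

All three have uniform node marginals, and $\nu_{ij}(C_{ij})=1$. Clearly $\iota\in\mathcal M(K_n)$. Also $\kappa\in\mathcal M(K_n)$, because one line can be used for all variables. The vector $\mu$ will be a mixture of the three.

**Lemma 4.** *$M_1(\nu)\succeq0$.*

*Proof.* Let $f:Z\to\mathbb R$ have mean 0 and mean square 1, and let $\tilde f(r,\sigma)=E[f\mid\varphi_r=\sigma]$. Then $|\tilde f|\le\sqrt t$, and

$$\tilde f(r,\sigma)=\int_{\mathbb R}\big(\Pr[f>x\mid\varphi_r=\sigma]-\Pr[f>x]\big)\,dx.$$

The integrand has modulus at most $d(\mathbf 1[f>x],\varphi_r)$. By Chebyshev's inequality its modulus is also at most $t/x^2$. Averaging over $r$ and $\sigma$ and applying Lemma 1 gives $E|\tilde f|\le\int\min(\beta,t/x^2)\,dx=4\sqrt{t\beta}$. For large $T$ it follows that

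$$E\tilde f^2\le4t\sqrt\beta\le1/n.\tag{6}$$

In (1), write $f_i=f_i^0+f_i^1$, where $f_i^0$ depends only on $v$ and $f_i^1$ has mean zero for each $v$. Under $\nu_{ij}$, each of $z,z'$ is uniform given $(v,v')$, so the mixed terms vanish. The terms in $f^0$ are the same as for $\kappa$, and so have nonnegative sum.

Conditioning on the standard draw, Cauchy–Schwarz and (6) give $|E_{\nu_{ij}}[f_i^1f_j^1]|\le\|f_i^1\|_2\|f_j^1\|_2/n$. Hence the terms in $f^1$ also have nonnegative sum. $\square$

## 5 Realizing all projections

We realize slightly more than is required. The *outcome* of the node $u=(i,\pi)$ on the label $(v,z)$ is the pair $(v,\pi(v,z))$. Write $\Psi$ for the pushforward to outcomes. Forgetting $v$ recovers $\Psi_q$.

Let $P_u(v,a)$ be the fraction of $z\in Z$ with $\pi(v,z)=a$, and discard outcomes for which it is zero. A uniform label gives the outcome law $\bar\mu_u=P_u/K$. When discussing an edge $ij$, we let $u$ range over the nodes of variable $i$, and $w$ over those of variable $j$.

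**Definition 1.** A *scheme* is a finite set of hidden states $\omega$ with weights $\lambda_\omega\ge0$, together with a nonnegative vector $Q_u^\omega$ on the outcomes of each node $u$, of total mass $|Q_u^\omega|\le1$. Its *weight* is $\sum_\omega\lambda_\omega$. Its *load* at $u$ is $\sum_\omega\lambda_\omega Q_u^\omega$. Its *joint array* on the edge $ij$ is the family $\sum_\omega\lambda_\omega Q_u^\omega\otimes Q_w^\omega$, indexed by $u,w$.

Missing mass means that the node abstains, and an unspecified output is zero. Weights, loads and joint arrays add under disjoint union of schemes. We first find a scheme whose joint arrays are close to $\Psi(\nu)$. We then cancel the error and remove the abstentions.

**Small errors.** Let $N_1(v,v')$ be the law of the two points in the standard draw for $ij$. Let $N_2(v,v')=K^{-2}$ and $N=N_1+N_2$. The entries of $\Psi(\kappa+\iota)$ are then $N(v,v')P_u(v,a)P_w(v',b)$.

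**Definition 2.** An array $X$ on the edge $ij$ is *$\eta$-small* if, for each $(v,v')$, there are vectors $\xi_{u,a},\zeta_{w,b}$ in a Euclidean unit ball with

$$X_{uw}((v,a),(v',b))=\eta\,N(v,v')\,P_u(v,a)\,P_w(v',b)\,\langle\xi_{u,a},\zeta_{w,b}\rangle.$$

By taking weighted direct sums of the vectors, the sum or difference of an $\eta$-small and an $\eta'$-small array is $(\eta+\eta')$-small.

**Lemma 5.** *If $X$ is $\eta$-small, there is a scheme with joint array $2\eta\Psi(\kappa+\iota)-X$ on $ij$ and zero on other edges. It has weight $16\eta$ and loads at most $8\eta\bar\mu_u$.*

*Proof.* Give the pair $(v,v')$ weight $8\eta N(v,v')$, and draw the signs (3) for its vectors. Node $u$ puts mass $P_u(v,a)(1+s_{u,a})/2$ on $(v,a)$. Node $w$ puts mass $P_w(v',b)(1-s'_{w,b})/2$ on $(v',b)$. The joint entries are $2\eta NP_uP_w(1-E[s_{u,a}s'_{w,b}])$, as required. The weight and loads follow because both marginals of $N$ equal $2/K$. $\square$

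**Lemma 6.** *Fix $c\in\{1,2\}$. Suppose that the entries of $X$ have the form*

$$N_c(v,v')\,P_u(v,a)\,P_w(v',b)\,E[f_{u,a}f'_{w,b}],\tag{7}$$

*with random variables in $[0,t]$ on a probability space depending only on $(v,v')$.*

*(i) If every variable has mean at most $t\alpha$, then $X$ is $t^2\alpha$-small.*

*(ii) Changing every variable by at most $t\alpha$ in $L^1$, within $[0,t]$, changes $X$ by a $2t^2\sqrt\alpha$-small array.*

*Proof.* A variable bounded by $t$ with $L^1$ norm at most $t\alpha$ has $L^2$ norm at most $t\sqrt\alpha$. Use the random variables, suitably scaled, as the vectors, noting that $N_c\le N$. For (ii), change one factor at a time. $\square$

**Splitting each node.** For $v\in\ell_i$, let $W_u(v,\ell,\sigma)$ be the law of the outcome of $u$ on $(v,z)$, with $z$ uniform in $\varphi_{v\ell}^{-1}(\sigma)$. Its entry at $(v,a)$ is at most $tP_u(v,a)$, and averages to $P_u(v,a)$ over $\sigma$.

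Let $S_u$ be the set of lines $\ell$ for which the average of $d(\pi(v,\cdot),\varphi_{v\ell})$ over $v\in\ell_i$ exceeds $\delta$. Lemma 1 and Markov's inequality give $|S_u|\le\beta K/\delta=\delta K/(8n)$. Let $\Lambda_u,H_u$ be the partition from Lemma 3. It covers all incidences on the lines of $S_u$, including those of $\Gamma_j$ for $j\ne i$.

Write $W_u=F_u+R_u+L_u$ according to the following table, where the minimum is entrywise.

| Case | $F_u$ | $R_u$ | $L_u$ |
|---|---|---|---|
| $\ell\notin S_u$ | $\min_\sigma W_u$ | $W_u-\min_\sigma W_u$ | $0$ |
| $(v,\ell)\in H_u$ | $0$ | $W_u$ | $0$ |
| $(v,\ell)\in\Lambda_u$ | $0$ | $0$ | $W_u$ |

Neither $F_u$ nor the mass $\rho_u(v,\ell)=|R_u(v,\ell,\sigma)|$ depends on $\sigma$. The part $R_u$ is rare on every line, and $L_u$ is rare at every point:

$$E_{v\in\ell_i}\,\rho_u(v,\ell)\le\delta\quad\text{for every }\ell,\qquad\qquad E\,L_u\le\delta\bar\mu_u.\tag{8}$$

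The second inequality is entrywise, with the expectation over the standard draw.

For parts $Y,Y'$, let $[Y,Y']$ be the array $E[Y_u(v,\ell,\sigma)\otimes Y'_w(v',\ell,\sigma')]$ under the standard draw. Split $L=L^H+L^\Lambda$ according to the *other* incidence of the draw. Thus

$$L^H_u=L_u\mathbf 1[(v',\ell)\in H_u],\qquad L^H_w=L_w\mathbf 1[(v,\ell)\in H_w],$$

and similarly for $\Lambda$. This is a valid split because $L_u$ vanishes unless $\ell\in S_u$. On the edge $ij$, the array $\Psi(\nu)=[W,W]$ is the sum of

$$[F,F]+[L^H,F]+[F,L^H],\tag{9}$$

$$[F+L^H,R]+[R,F+L^H]+[R,R],\tag{10}$$

$$[L^\Lambda,F+R]+[F+R,L^\Lambda],\tag{11}$$

$$[L,L].\tag{12}$$

We produce a rare part cheaply by offering a node $T$ candidates in a scheme of weight $1/T$.

**Lemma 7.** *There is a scheme of weight $1+O(1/T)$, with loads at most $(1+O(1/T))\bar\mu_u$, whose joint array on every edge is $\Psi(\nu)$ plus an $O(1/T)$-small array.*

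*Proof.* We take the union of four kinds of schemes, one kind for each of (9)–(12). Each joint term below takes the form (7) after conditioning on the two output points, because all parts are bounded by $tP_u$. Except in the last term of Step 4, these points have law $N_1$ and determine their line. Note that $\sqrt{T\delta}=1/T$.

*Step 1.* With total weight 1, draw a uniform line $\ell$ and independent uniform points $v_i\in\ell_i$ for all $i$. For a node $u$ of variable $i$, let $I_u$ indicate that $(v_j,\ell)\in H_u$ for some $j\ne i$. Set

$$Q_u=F_u(v_i,\ell)+I_u\,E_{v\in\ell_i,\,\sigma}L_u(v,\ell,\sigma).$$

At most one summand is nonzero, so $|Q_u|\le1$. The second summand uses a fresh point $v$.

Expand $Q_u\otimes Q_w$. The product of the first summands gives $[F,F]$. In the product of $L_u$ and $F_w$ we have $v'=v_j$. Given $(v,v')$, the indicator $I_u$ differs from $\mathbf 1[(v',\ell)\in H_u]$ with probability at most $n\delta$. As $F_w$ does not depend on the symbol, Lemma 6(ii) shows that this term is $[L^H,F]$ up to an $O(\sqrt\delta)$-small array. The opposite term is treated in the same way.

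In the product of $L_u$ and $L_w$ both points are fresh. Given them, each of $I_u,I_w$ has mean at most $n\delta$, so the term is $O(\delta)$-small by Lemma 6(i). We have obtained (9), with loads at most $EF_u+\delta\bar\mu_u$.

*Step 2.* For each variable $j$ use a scheme of weight $1/T$. Draw a uniform line $\ell$, a uniform symbol $\sigma'$, and independent uniform points $v'_1,\dots,v'_T\in\ell_j$. For nodes $w$ of variable $j$, set

$$Q_w=\sum_hR_w(v'_h,\ell,\sigma')\prod_{h'\ne h}\big(1-\rho_w(v'_{h'},\ell)\big).$$

Its mass is the probability of exactly one success in $T$ independent trials, and so is at most 1. For nodes $u$ of each variable $i\ne j$, let $I_u$ indicate that $(v'_h,\ell)\in H_u$ for some $h$, and set

$$Q_u=E_{v\in\ell_i}\big(F_u+\mathbf 1[i<j]R_u+I_uL_u\big)(v,\ell,\sigma'+g_{ij}).$$

On the edge $ij$, the $T$ summands of $Q_w$ contribute equally, which cancels the weight $1/T$. Take $h=1$ and $v'=v'_1$, and condition on $(v,v')$. By (8), the product over $h'\ne1$ is within $T\delta$ of 1 in $L^1$. Also $I_u$ differs from $\mathbf 1[(v',\ell)\in H_u]$ with probability at most $T\delta$. By Lemma 6(ii), the joint array is

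$$[F+\mathbf 1[i<j]R+L^H,\ R]$$

up to an $O(1/T)$-small array. On an edge not containing $j$, the joint array is $(t^2/T)$-small, by Lemma 6(i) with $\alpha=1$.

Summing over $j$ gives (10) on every edge, with $[R,R]$ counted once. The total loads are at most $ER_u+(n/T)\bar\mu_u$.

*Step 3.* For each ordered pair $(i,j)$ of distinct variables use a scheme of weight $1/T$. Draw a uniform label $(v',z')$, and independent uniform neighbors $\ell^1,\dots,\ell^T$ of $v'$ in $\Gamma_j$. Put $J_u=\{h:(v',\ell^h)\in\Lambda_u\}$, and define $J_w$ in the same way from $\Lambda_w$. If $J_w=\emptyset$, node $w$ outputs its outcome on $(v',z')$. If $J_u=\{h\}$, node $u$ outputs

$$E_{v\in\ell^h_i}L_u\big(v,\ell^h,\varphi_{v'\ell^h}(z')+g_{ij}\big).$$

By symmetry we may again cancel the weight and take $h=1$. With $\ell=\ell^1$ and $\sigma'=\varphi_{v'\ell}(z')$, we have a standard draw. Given this draw and the other lines, the outcome of $w$ on $(v',z')$ has law $W_w(v',\ell,\sigma')$.

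The conditions $1\in J_u$ and $1\notin J_w$ turn $L_u$ into $L_u^\Lambda$, and $W_w$ into $F_w+R_w$. Given $(v,v')$, each of $J_u,J_w$ contains an index $h\ge2$ with probability at most $T\delta$. So the joint array is $[L^\Lambda,F+R]$ up to an $O(1/T)$-small array. The two orders of the pair give (11). In each scheme the loads are at most $\delta\bar\mu_u$ and $\bar\mu_w/T$.

*Step 4.* For each edge $ij$ use a scheme of weight $1/T$. Draw $T$ independent uniform pairs $(\ell^h,\sigma_h)$. If exactly one index $h$ has $\ell^h\in S_u$, node $u$ outputs $E_{v\in\ell^h_i}L_u(v,\ell^h,\sigma_h)$. Node $w$ follows the corresponding rule with $S_w$ and the symbol $\sigma_h+g_{ij}$.

Consider first the $T$ terms in which both nodes use the same index. For each node, one of the other lines belongs to its set with probability at most $T\delta$. These terms therefore give (12) up to an $O(1/T)$-small array.

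The remaining terms contribute $T-1$ times the expectation in which $u$ uses index 1 and $w$ uses index 2. Here $(v,v')$ has law $N_2$. Given these points, each of the events $(v,\ell^1)\in\Lambda_u$ and $(v',\ell^2)\in\Lambda_w$ has probability at most $\delta$. By Lemma 6(i), this contribution is $Tt^2\delta$-small. The loads are at most $\delta\bar\mu_u$ and $\delta\bar\mu_w$.

We have used one scheme of weight 1 and $O(1)$ schemes of weight $1/T$. Since $EF_u+ER_u\le\bar\mu_u$, their union has the stated properties. $\square$

*Proof of Theorem 1.* Choose $\eta=O(1/T)$ so that every error in Lemma 7 is $\eta$-small, and add the scheme of Lemma 5 on each edge. The joint arrays are now exactly $\Psi(\nu+2\eta\kappa+2\eta\iota)$. Their marginals are $(1+4\eta)\bar\mu_u$. Hence the load at $u$ lies entrywise between $(1+4\eta)\bar\mu_u$ and $(1+\gamma)\bar\mu_u$, for some $\gamma=O(1/T)$.

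For each variable $i$, add one hidden state of weight $\gamma$ in which only its nodes respond, with

$$Q_u=\big((1+\gamma)\bar\mu_u-\text{load at }u\big)/\gamma.$$

This vector is nonnegative and has mass at most 1. The joint arrays do not change, and all loads become $(1+\gamma)\bar\mu_u$. Let $\tau=1+O(1/T)$ be the total weight.

Now replace every $Q_u^\omega$ by the probability vector $Q_u^\omega+(1-|Q_u^\omega|)\bar\mu_u$. The loads become $\tau\bar\mu_u$. Before the replacement we had

$$\sum_\omega\lambda_\omega Q_u^\omega\,(1-|Q_w^\omega|)=(\gamma-4\eta)\bar\mu_u,$$

and likewise with $u$ and $w$ exchanged. The joint array of $u,w$ therefore increases by a nonnegative multiple of $\bar\mu_u\otimes\bar\mu_w$. Comparing total masses, the multiple is $\tau-1-4\eta$. Define

$$\mu=\big(\nu+2\eta\kappa+(\tau-1-2\eta)\iota\big)/\tau.$$

Draw $\omega$ with probability $\lambda_\omega/\tau$, and then draw the outcomes of all nodes independently. This distribution has marginals $\Psi(\mu)$, so $\Psi_q(\mu)\in\mathcal M((K_n)_q)$. The vector $\mu$ is a convex combination of $\nu$, $\kappa$ and $\iota$, so it is locally consistent, and Lemma 4 gives $M_1(\mu)\succeq0$.

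Part (a) is Lemma 2. For (b), we have $\mu_{ij}(C_{ij})\ge1/\tau\ge1-\varepsilon$ for a suitable $T=O(1/\varepsilon)$. By (4), the number of labels is within the stated bound. Any larger $k$ is reached by adding labels that have probability zero and occur in no relation. $\square$

## 6 Consequences for inference

**Maximum a posteriori.** For an outer bound $\mathcal O$, let $\mathrm{gap}(\mathcal O)$ be the supremum of $\max_{\mathcal O}\langle\theta,\mu\rangle/\max_{\mathcal M}\langle\theta,\mu\rangle$ over nonzero parameter vectors $\theta\ge0$. The *fractional arboricity* of $G$ is

$$a(G)=\max_{U\subseteq V,\ |U|\ge2}\frac{|E(U)|}{|U|-1}.$$

**Theorem 2.** *For every graph $G$ with $n\ge3$ vertices and at least one edge, and all $k\ge q\ge2$,*

$$a(G)\left(1-O\Big(\big(q\log^{3n}q\,/\,k\big)^{1/(36n+12)}\Big)\right)\le\mathrm{gap}(\mathrm{OUTER}_q(G))\le\mathrm{gap}(\mathrm{LOCAL}(G))\le a(G).$$

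*In particular, for fixed $G$ both gaps tend to $a(G)$ when $k\to\infty$ and $q=o(k/\log^{3n}k)$.*

*Proof.* The last inequality is the usual rounding to a random forest; see [2] for its analogue for the log-partition function. The forest polytope consists of the vectors $y\ge0$ with $y(E(U))\le|U|-1$ for all nonempty $U$ [3]. So there is a random forest containing each edge with probability $1/a(G)$. Realizing a locally consistent vector on this forest keeps all node terms, and in expectation at least a $1/a(G)$ share of each edge term.

For the first inequality, let $U$ attain $a(G)$. Take $\theta_{ij}$ to be the indicator of $C_{ij}$ for $ij\in E(U)$, and set all other parameters to zero. By Theorem 1, every assignment scores at most $|U|-1$, while $\mu$ scores at least $(1-\varepsilon)|E(U)|$. Take the smallest $\varepsilon$ permitted by $k$ and $q$. If no $\varepsilon<1$ is permitted, the bound is trivial. $\square$

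**Computing marginals.** Variational inference maximizes $\langle\theta,\mu\rangle-B^*(\mu)$ over an outer bound, where $B^*$ approximates the negative entropy. Call $B^*$ *bounded* if $|B^*|$ has a bound on $\mathrm{LOCAL}$ that may depend on $k$ but not on $\theta$. The Bethe and tree-reweighted approximations are bounded.

**Corollary 1.** *Let $q\ge2$ and $0<\varepsilon<1/7$, and let $k-1$ satisfy the bound of Theorem 1 for $n=3$. For every bounded $B^*$ there are an MRF on the triangle with $k$ labels, and a label $\star$, such that $p(x_i=\star)\ge1-\varepsilon$ for all $i$, whereas every variational maximizer over $\mathrm{OUTER}_q$ has $\mu^*_i(\star)\le7\varepsilon$ for all $i$.*

*Proof.* Add a label $\star$ to the example of Theorem 1. On each edge, give pairs in $C_{ij}$ the score $s$, give $(\star,\star)$ the score $3s/4$, and give other pairs zero. The assignment $(\star,\star,\star)$ scores $9s/4$ and all others score at most $2s$. Its probability thus tends to 1 as $s\to\infty$.

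If $|B^*|\le b$, comparison with the vector of Theorem 1 gives $\langle\theta,\mu^*\rangle\ge3s(1-\varepsilon)-2b$. Each of the two edges at $i$ contributes at most $s(1-\mu_i^*(\star)/4)$, and the third contributes at most $s$. Therefore $\mu_i^*(\star)\le6\varepsilon+4b/s$. Take $s$ large. $\square$

The same proof applies to every outer bound between $\mathrm{OUTER}_q$ and $\mathrm{LOCAL}$. It therefore covers each iteration of the cutting-plane algorithm of [16], with any choice of projected or semidefinite cuts.

## 7 Conclusion

On a fixed graph, aggregation needs $k^{1-o(1)}$ classes per variable to improve the worst-case gap of local consistency by a constant. This holds however many partitions are used and whichever valid inequalities are imposed on the projection graph. Our examples need very many labels, so they do not conflict with the success of projected cycle inequalities on protein models with at most 45 labels [16].

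The proof uses the fact that, as in [16], two partitions of the same variable are not adjacent. If they were, the $k$ one-versus-rest indicators would be mutually exclusive with total mean one, and the exact binary polytope would simply be the original problem. An inequality that involves at most $\log_2q$ binary partitions per variable is still satisfied by our example even if it uses such edges, since these partitions have a common refinement with at most $q$ classes.

It remains open whether the polylogarithmic factor can be removed, that is, whether the gap tends to $a(G)$ whenever $q=o(k)$.
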